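# Gibbs sampling for hidden Markov chains: Convergence time and efficiency within a posterior mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the single-site Gibbs sampler of Robert, Celeux and Diebolt for a hidden Markov model with a fixed number of states, given $n$ stationary ergodic observations whose sufficient statistics have finite moments. On any hill of the limiting likelihood with a nondegenerate top and positive transition probabilities, it reaches the posterior restricted to that hill in $O(\log n)$ sweeps. When the fraction of missing information is large enough, it has a cutoff at an explicit multiple of $\log n$. We also compute its limiting Monte Carlo variance on the hill. This is within a constant factor of the variance of the forward–backward sampler, and it can be the smaller of the two.

*AMS Subject Classifications:* 62M05, 62F15, 60J22.

*Keywords:* Gibbs sampling; duality principle; relative entropy; cutoff; missing information.

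## 1. Introduction

Hidden Markov chains are a standard description of heterogeneous dependent data, from speech (Rabiner, 1989) to DNA (Churchill, 1989). An unobserved chain $z=(z_1,\dots,z_n)$ on $\{1,\dots,K\}$, with $z_1=1$ and transition matrix $P=(p_{k,l})$, selects the component from which each $y_i$ is drawn. For components in an exponential family, the complete likelihood of $\theta=(\xi_1,\dots,\xi_K,P)$ is

$$\Lambda(\theta,z)=\prod_{i=2}^n p_{z_{i-1},z_i}\prod_{i=1}^n\exp\{\xi_{z_i}\cdot t(y_i)-\psi(\xi_{z_i})\},\tag{1.1}$$

and the posterior density of $\theta$ is a sum of $K^{n-1}$ terms.

Robert, Celeux and Diebolt (1993) proposed to alternate a draw of $\theta$ given $z$ with a *sweep*, in which $z_2,\dots,z_n$ are redrawn one at a time. Their aim was efficient Bayesian estimation without the forward–backward recursions. Through a *duality principle* between $z$ and $\theta$, they bounded the error after $m$ iterations by $C\rho^m$. The proof rests on the finiteness of the set of allocations, so it gives no control of $C$ and $\rho$ as $n$ grows. Practice later turned to the *forward–backward sampler*, which draws the whole of $z$ exactly (Chib, 1996) and is generally held to mix faster (Scott, 2002; Fearnhead, 2011).

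Large-sample results on Gibbs sampling mostly concern conditionally independent missing data. For exact data augmentation, Liu, Wong and Kong (1994) and Sahu and Roberts (1999) related the rate of convergence to the fraction of missing information. Kamatani (2014) and Ascolani and Zanella (2024) obtained bounded convergence times from starts on the scale of the posterior, and Ascolani, Roberts and Zanella (2024) allowed inexact updates. For hidden Markov chains, Yang, Balakrishnan and Wainwright (2017) gave local guarantees for EM. A sweep raises a further difficulty. It leaves $n$ dependent variables out of equilibrium, and their bias feeds back into $\theta$.

In this paper we describe the sampler on a *hill* of the limiting log-likelihood, that is, a component of an upper level set with a single, nondegenerate critical point. Some such restriction is needed, because relabellings and other modes trap the sampler (Celeux, Hurn and Robert, 2000; Gallegos-Herrada, Leos-Barajas and Rosenthal, 2026). The hill must stay away from the boundary of the parameter space. The data are stationary and ergodic with finite moments, and need not come from the model.

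We show that $O(\log n)$ sweeps suffice on a hill, with no condition of separation or of weak dependence (Theorem 3). For a well-specified regular model, this yields a draw from the whole posterior, up to relabelling, in $O(n\log n)$ operations from any start (Corollary 4). When enough information is missing we find the exact multiple of $\log n$, and we do the same for the forward–backward sampler (Theorem 7). Finally, we compute the limiting variance of the Gibbs approximation to a Bayes estimator on the hill (Theorem 8). Sweeps cost only a bounded factor in variance, and for some negatively correlated chains they do better than exact simulation of $z$ (Corollary 9).

## 2. Entropy duality

We take the exponential family to be regular and minimal, and the entries of $P$ to be positive. Dropping the last column of $P$ makes the parameter space $\Theta$ an open convex subset of $\mathbb R^D$. The prior $\pi(\theta)$ is any proper, smooth, positive density, such as the usual product of Dirichlet and conjugate priors. Write

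$$\ell_n(\theta)=\log\sum_z\Lambda(\theta,z),\qquad g_\theta(z)=\Lambda(\theta,z)e^{-\ell_n(\theta)},\qquad s_\theta(z)=\nabla\log\Lambda(\theta,z),$$

and let $S_\theta$ be the kernel of a sweep, which preserves $g_\theta$. The sampler is

$$\theta^{(m)}\sim\pi(\theta\mid y,z^{(m-1)}),\qquad z^{(m)}\sim S_{\theta^{(m)}}(z^{(m-1)},\cdot).\tag{2.1}$$

For an open set $U\subset\Theta$, we denote by $\pi_U$ the joint posterior conditioned on $\theta\in U$, and also its marginals and conditionals. The *restricted sampler* draws $\theta^{(m)}$ from $\pi_U(\theta\mid z^{(m-1)})$. It can be coupled to agree with (2.1) until the latter leaves $U$. Relative entropy is denoted by $H(\cdot\mid\cdot)$.

Suppose that, for some $0<\delta<1$,

$$p_{k,l}\ge\delta\,p_{k',l}\quad\text{for all }k,k',l.\tag{2.2}$$

Then $g_\theta(z)\propto\prod_iw_i(z_i)\prod_i\varphi(z_{i-1},z_i)$, where $\delta\le\varphi\le1$ and the $w_i$ are probability vectors depending on the data. The update of site $i$ therefore dominates $\delta^2w_i$, whatever the neighbours. Moreover, $g_\theta$ is a Markov chain, in either direction, and the rows of its $i$th transition matrix lie between $\delta v_i$ and $v_i/\delta$ for some probability vector $v_i$.

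Let $\operatorname{osc}_jF$ be the largest change in $F(z)$ produced by changing $z_j$, and put $[F]^2=\sum_j(\operatorname{osc}_jF)^2$. By coupling, the $i$th martingale increment of a real function $F$ under $g_\theta$ has range at most $\sum_{j\ge i}(1-\delta)^{j-i}\operatorname{osc}_jF$. Hoeffding's lemma and the variational formula for entropy give, as in Marton (1996),

$$\log g_\theta\big(e^{F-g_\theta F}\big)\le\frac{[F]^2}{8\delta^2},\qquad|\mu F-g_\theta F|^2\le\frac{[F]^2}{\delta^2}H(\mu\mid g_\theta).\tag{2.3}$$

In particular $\operatorname{Var}_{g_\theta}F\le\delta^{-2}[F]^2$. The second inequality extends to vector-valued $F$ by projection.

We first show that a sweep contracts entropy. Block factorization gives such results for scans that alternate even and odd sites (Caputo and Parisi, 2021). Here the $n$ updates are sequential, and we follow the entropy along the sweep.

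**Lemma 1.** *There exists $r<1$, depending only on $\delta$, such that under (2.2), for all $n$, $y$ and $\mu$,*

$$H(\mu S_\theta\mid g_\theta)\le r^2H(\mu\mid g_\theta).\tag{2.4}$$

**Proof.** Write $g=g_\theta$. Let $\mu_0=\mu$, let $\mu_i$ be the law after sites $1,\dots,i$ have been updated, and put $d_i=H(\mu_{i-1}\mid g)-H(\mu_i\mid g)\ge0$. Denote by $H_l(\cdot\mid\cdot)$ the conditional relative entropies of $\mu_l$ with respect to $g$. Fix an integer $b$, and set

$$j=i+b,\qquad W=\{i,\dots,j-1\}\cap\{1,\dots,n\},\qquad B_i=H_{i-1}(z_W\mid z_{W^c}).$$

Given $z_{W^c}$, the successive updates of $W$ form a kernel that preserves $g(\cdot\mid z_{W^c})$ and dominates $\delta^{2b}\prod_{k\in W}w_k\ge\delta^{4b}g(\cdot\mid z_{W^c})$. By convexity it removes at least a fraction $\delta^{4b}$ of $B_i$. Hence

$$B_i\le\delta^{-4b}\sum_{k\in W}d_k.\tag{2.5}$$

Let $a_i$ be the larger of the two values of $H_l(z_i\mid z_{<i})$, $l\in\{i-1,i\}$. Updating site $i$ does not increase the conditional entropy of $z_W$, so $a_i\le B_i$ if $j>n$. Otherwise put $u_i=H_l(z_j\mid z_{<i})$, which is the same for both values of $l$. The Markov property of $g$ and convexity give

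$$H_l(z_i,z_j\mid z_{<i})\le u_i+B_i.$$

Under $g(\cdot\mid z_{<i})$, the density of $(z_i,z_j)$ with respect to the product of its marginals is within $\eta=\delta^{-2}(1-\delta)^{b-1}$ of one. We use the argument of Cesi (2001). Consider any law of this pair, with marginal densities $f_1,f_2$ and marginal relative entropies $h_1,h_2$. By the variational formula and Pinsker's inequality, its relative entropy is at least

$$h_1+h_2-\log g(f_1f_2\mid z_{<i})\ge h_1+h_2-\eta\|f_1-1\|_1\|f_2-1\|_1\ge(1-\eta)(h_1+h_2).$$

It follows that $(1-\eta)a_i\le B_i+\eta u_i$.

Next, by the chain rule,

$$u_i\le a_i+H_{i-1}(z_{i+1},\dots,z_j\mid z_{\le i})\le a_i+H_0(z_{i+1},\dots,z_j\mid z_{\le i}).$$

For the second inequality, split the conditional entropy into the relative entropy given $z_i$ alone and the mutual information with $z_{<i}$ given $z_i$. The first $i-1$ updates leave the former unchanged and, by data processing, cannot increase the latter.

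Later updates do not alter $z_{\le i}$, so $H(\mu_n\mid g)\le\sum_ia_i$. Summing over $i$ and using (2.5), we get

$$(1-2\eta)H(\mu_n\mid g)\le b\delta^{-4b}\{H(\mu\mid g)-H(\mu_n\mid g)\}+b\eta H(\mu\mid g).$$

Choose $b$ with $(b+2)\eta\le\frac12$. Then (2.4) holds with $1-r^2=1/(2+2b\delta^{-4b})$. □

The forward–backward sampler corresponds to $S_\theta(z,\cdot)=g_\theta$. All the general results below apply to it, with $r=0$.

The original duality principle transfers convergence from $z$ to $\theta$. The next theorem works in the other direction: an inequality for the $D$-dimensional posterior of $\theta$ controls the whole chain. Let $\mathcal E_m$ be the relative entropy of $(\theta^{(m)},z^{(m)})$ with respect to $\pi_U$, and let $\mathcal E_0$ be that of $z^{(0)}$.

**Theorem 2.** *Let $y$ be arbitrary. Suppose that (2.2) and $[s_\theta]^2\le\delta^2\sigma^2$ hold on $U$, and that $\pi_U(\theta)$ satisfies the logarithmic Sobolev inequality*

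$$H(\nu\mid\pi_U)\le\kappa^{-1}\int|\nabla\log(d\nu/d\pi_U)|^2\,d\nu.\tag{2.6}$$

*Then the restricted sampler satisfies*

$$\mathcal E_m\le\Big(1-(1-r^2)\frac{\kappa}{\kappa+\sigma^2}\Big)\mathcal E_{m-1}.$$

**Proof.** Let $f$ be the density of $z^{(m-1)}$ with respect to $\pi_U$. The pair $(\theta^{(m)},z^{(m-1)})$ also has density $f(z)$, so its relative entropy is at most $\mathcal E_{m-1}$. Split this entropy as $\mathcal E'_m+\mathcal E''_m$. Here $\mathcal E'_m$ is the relative entropy of $\theta^{(m)}$, and $\mathcal E''_m$ is the mean of $H(\mu_\theta\mid g_\theta)$, where $\mu_\theta\propto fg_\theta$.

The density of $\theta^{(m)}$ is $g_\theta f$, and

$$\nabla\log g_\theta f=\mu_\theta s_\theta-g_\theta s_\theta.$$

Hence (2.3) and (2.6) give $\mathcal E'_m\le(\sigma^2/\kappa)\mathcal E''_m$. By Lemma 1,

$$\mathcal E_m\le\mathcal E'_m+r^2\mathcal E''_m,\tag{2.7}$$

and the result follows. □

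Bounding the gradient of a marginal density by a conditional entropy is familiar from two-scale arguments (Grunewald et al., 2009). For related results with continuous variables, see Chen et al. (2022) and Ascolani, Lavenant and Zanella (2024). We will also use a standard consequence of linearizing at the invariant law: a kernel that contracts entropy by a factor $\rho^2$ has norm at most $\rho$ on centred functions in $L^2$.

## 3. Logarithmic convergence

From now on, **$(y_i)$ is stationary and ergodic and $t(y_1)$ has moments of all orders**. Unless stated otherwise, results hold for almost every data sequence and all large $n$, and probabilities refer to the sampler. This covers data generated by (1.1), whose law is absolutely continuous with respect to that of the stationary version. Constants $c,C$ do not depend on $n$.

Put $\tau_i=1+|t(y_i)|$. Then $\sum_{i\le n}\tau_i^k=O(n)$ for every $k$, and $\max_{i\le n}\tau_i=n^{o(1)}$. On compact subsets of $\Theta$, the $i$th term of $\log\Lambda$ and its derivatives are $O(\tau_i)$.

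The subadditive ergodic theorem shows that $\ell_n/n$ converges pointwise to a deterministic function $L$, as in Leroux (1992). Derivatives of $\ell_n$ are sums of joint cumulants, under $g_\theta$, of derivatives of the terms of $\log\Lambda$. Such a cumulant decreases geometrically in the largest gap between the sites involved, so every derivative of $\ell_n$ is $O(n)$ on compact sets. By the Arzelà–Ascoli theorem, $L$ is smooth and $\ell_n/n\to L$ locally uniformly, together with all derivatives.

A *hill* is a connected component $U$ of a set $\{L>a\}$ whose closure is a compact subset of $\Theta$ containing exactly one critical point $\theta^\circ$, with

$$I=-\nabla^2L(\theta^\circ)\ \text{positive definite}.$$

Neither convexity of $U$ nor concavity of $L$ is required. We fix a hill, a value of $\delta$ valid on it, and the corresponding $r$.

**Theorem 3.** (i) *There exist $C$ and $\rho<1$, independent of $n$, such that the restricted sampler satisfies, for every $z^{(0)}$,*

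$$\big\|\mathcal L(\theta^{(m)},z^{(m)})-\pi_U\big\|_{TV}\le C\sqrt n\,\rho^m.$$

(ii) *Let $\theta^{(0)}$ range over a compact subset of $U$, and obtain $z^{(0)}$ by $m_0$ sweeps at $\theta^{(0)}$ from any allocation. The probability that the unrestricted sampler (2.1) leaves $U$ during its first $e^{cn}$ iterations is at most $C(r^{2m_0}+1/n)$.*

**Proof.** (i) Continue a Morse chart at $\theta^\circ$ along the flow of a gradient-like vector field (see Milnor, 1963). This gives a diffeomorphism of $\bar U$ onto a closed ball, in whose coordinates $L=L(\theta^\circ)-|x|^2$. In these coordinates the log-posterior density has Hessian $-2n(\mathrm{Id}+o(1))$, uniformly on the ball.

By the Bakry–Émery criterion, a density on a convex set whose logarithm has Hessian at most $-k\,\mathrm{Id}$ satisfies (2.6) with $\kappa=2k$ (Bakry, Gentil and Ledoux, 2014). Changing coordinates back, we obtain (2.6) with $\kappa\ge cn$. Since $\sigma^2\le Cn$ and $\mathcal E_0\le\max_z\log(1/\pi_U(z))\le Cn$, Theorem 2 gives

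$$\mathcal E_m\le\rho^2\mathcal E_{m-1}\le Cn\rho^{2m}.\tag{3.1}$$

Pinsker's inequality proves (i).

Let $\hat\theta$ be the mode of $\pi_U(\theta)$, so that $\hat\theta\to\theta^\circ$. On $U$, the difference $\log\pi_U(\hat\theta)-\log\pi_U(\theta)$ lies between two positive multiples of $n|\theta-\hat\theta|^2$. Also, $\log\Lambda(\cdot,z)$ has gradient $O(n)$ and $U$ has a smooth boundary. We record the consequences

$$\pi_U(\theta)\ge c\,e^{-Cn|\theta-\hat\theta|^2},\qquad\pi_U(\theta\mid z)\le Cn^D\qquad(\theta\in U,\ \text{all }z).\tag{3.2}$$

(ii) Write $p(E,z)=\int_E\Lambda(\theta,z)\pi(\theta)\,d\theta$, and suppose first that $z^{(0)}\sim g_{\theta^{(0)}}$. By (3.2), this law is at most $Cn^De^{-\ell_n(\theta^{(0)})}p(U,z)$. By invariance, the same bound holds at every later time for the sampler killed on leaving $U$. The probability of a first exit at any given step is thus at most

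$$Cn^De^{-\ell_n(\theta^{(0)})}\sum_z\min\{p(U,z),p(U^c,z)\}.$$

Now $\Lambda(\cdot,z)$ is log-concave, and every segment from $U$ to $U^c$ meets $\partial U$. The minimum is therefore at most $\max_{\partial U}\Lambda(\cdot,z)$. Up to a constant, this maximum is bounded by a sum over a $1/n$-net of $\partial U$. Summing over $z$, we find that the exit probability per step is at most $\exp\{-n(L(\theta^{(0)})-a-o(1))\}$. For small $c$, exit within $e^{cn}$ steps has probability at most $e^{-cn}$.

The actual law of $z^{(0)}$ has relative entropy at most $Cnr^{2m_0}$ with respect to $g_{\theta^{(0)}}$, by Lemma 1. Apply the inequality $\mu(E)\le\{H(\mu\mid\nu)+\log2\}/\log(1/\nu(E))$ to the two laws of the trajectory. □

Part (ii) shows that global convergence takes an exponential time as soon as there are two disjoint hills. In the regular case, however, the sampler can find the right hill from a short initial segment of the data.

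**Corollary 4.** *Let the data come from (1.1) with parameter $\theta^\circ\in\Theta$ and nonsingular $I$, and assume that the posterior is consistent up to relabelling. From any allocation, run (2.1) for $n$ iterations on the first $\lceil\sqrt{\log n}\rceil$ observations. On the full data, make $C\log n$ sweeps at the resulting parameter, and then $C\log n$ iterations of (2.1).*

*For $C$ large enough, the law of the final $\theta$, taken up to relabelling, is within $o_P(1)$ of the posterior in total variation. The procedure uses $O(n\log n)$ elementary updates.*

**Proof.** Put $n_0=\lceil\sqrt{\log n}\rceil$ and fix a closed ball $B\subset\Theta$. For the short sample, the ratio of the marginal likelihood to the true likelihood has mean one. Hence, with probability tending to one over the data, $\pi(B\mid y_1,\dots,y_{n_0},z)\ge e^{-Cn_0}$ for all $z$. A sweep at a point of $B$ returns $(1,\dots,1)$ with probability at least $e^{-Cn_0}$. The short chain thus has Doeblin constant $n^{-o(1)}$, and it converges within $n$ iterations.

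By consistency, its output lies near a relabelling of $\theta^\circ$. These points are nondegenerate maxima of $L$. By Theorem 3, the final law is within $o_P(1)$ of a mixture of the posteriors restricted to small hills around them. So is the full posterior.

It remains to see that these restricted posteriors agree up to relabelling. The ratio of the posterior densities at a relabelling of $\theta$ and at $\theta$ is the $g_\theta$-mean of a smooth positive function of $(\theta,z_2)$. Its logarithm has gradient bounded uniformly in $n$, because covariances under $g_\theta$ decrease geometrically. The ratio is therefore asymptotically constant under $\pi_U$. □

## 4. Cutoff

The exact speed of the sampler is governed by the autocovariances of the score under sweeps at the fixed parameter $\theta^\circ$. Put $F_j^\circ=S_{\theta^\circ}^js_{\theta^\circ}$.

**Lemma 5.** *For each $j\ge0$, the limit*

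$$R_j=\lim_nn^{-1}\operatorname{Cov}_{g_{\theta^\circ}}(F_j^\circ,s_{\theta^\circ})$$

*exists and is deterministic. For each $\eta>0$ there is a ball $V$ centred at $\theta^\circ$ such that, if $\theta,\theta',\theta_1,\dots,\theta_j\in V$ and $F=S_{\theta_1}\cdots S_{\theta_j}s_{\theta'}$, then*

$$[F-F_j^\circ]\le\eta\sqrt n,\qquad\big|n^{-1}\operatorname{Cov}_{g_\theta}(F,s_\theta)-R_j\big|\le\eta.$$

**Proof.** Couple two runs of $j$ sweeps maximally at each update. Suppose that their update kernels at site $k$ differ by at most $\epsilon_k$ in total variation. The disagreement probabilities after $l$ sweeps satisfy

$$D_k^l\le(1-\delta^2)D_{k-1}^l+D_{k+1}^{l-1}+\epsilon_k.$$

For fixed $q\in(1-\delta^2,1)$, this gives

$$D_i^j\le C_j\sum_kq^{|i-k|}(D_k^0+\epsilon_k).\tag{4.1}$$

Let $f_i$ and $f_i^\circ$ be the contributions of the $i$th term of the score to $F$ and $F_j^\circ$. Let $\gamma$ be the radius of $V$, and put $\bar\tau_i=\sum_kq^{|i-k|}\tau_k$. Applying (4.1) to a change of starting point shows that $\operatorname{osc}_kf_i$ and $\operatorname{osc}_kf_i^\circ$ are at most $C\tau_iq^{|i-k|}$. Applying it to a change of parameters, with $\epsilon_k\le C\gamma\tau_k$, gives $\sup|f_i-f_i^\circ|\le C\gamma\tau_i\bar\tau_i$. The geometric mean of these bounds and Young's inequality yield

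$$[F-F_j^\circ]^2\le C\gamma\sum_i\tau_i^2\bar\tau_i\le C\gamma n,\qquad[F]^2\le Cn.$$

By (2.3), it remains to show that $n^{-1}\operatorname{Cov}_{g_\theta}(F_j^\circ,s_{\theta^\circ})$ converges uniformly near $\theta^\circ$ to a continuous function. The covariance of $f_i^\circ$ with the $k$th term of the score is $O(\tau_i\tau_kq^{|i-k|/2})$. For $|i-k|\le b/2$, it differs by $O(\tau_i\tau_kq^{b/2})$ from the same covariance in the model on the sites $i-b,\dots,i+b$. Both bounds follow from (4.1) and the geometric forgetting of $g_\theta$.

The latter covariance is a continuous function of $\theta$ and of $t(y_{i-b}),\dots,t(y_{i+b})$, with an integrable envelope. Apply the uniform ergodic theorem and let $b\to\infty$. □

Lemma 1 gives $|u^TR_jv|\le r^j(u^TR_0u)^{1/2}(v^TR_0v)^{1/2}$. The matrix $R_0$ is the missing information, and $J=I+R_0$ is the complete information (Louis, 1982). For complex $|w|<1/r$, define

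$$R(w)=\sum_{j\ge0}R_jw^j,\qquad A(w)=I+(1-w)R(w)=\sum_{j\ge0}A_jw^j,$$

$$\rho_*=\max\big(\{r\}\cup\{1/|w|:\ |w|<1/r,\ \det A(w)=0\}\big).\tag{4.2}$$

We have $\rho_*<1$. Indeed $A(1)=I$ is invertible. For $|w|\le1$ and $w\ne1$, the matrix $I/(1-w)+R(w)$ has a positive definite Hermitian part, because $(R_j)$ is an autocovariance sequence.

The next lemma shows that $x_m=\theta^{(m)}-\hat\theta$ nearly solves a linear equation with memory. Write $N_m=\max_{0\le l\le m}\beta^{-l}|x_l|$.

**Lemma 6.** *Fix $\beta\in(r,1)$, $\eta>0$, $\epsilon>0$ and $m_1=O(\log n)$. Start the restricted sampler in one of two ways:*

(a) *$z^{(0)}$ has density at most $e^{o(n)}$ with respect to $\pi_U$, in which case we set $x_0=0$;*

(b) *$z^{(0)}\sim g_{\theta^{(0)}}$, with $|x_0|=1/\log n$.*

*With probability $1-O(1/n)$, for all $1\le m\le m_1$,*

$$\sum_{l=1}^mA_{m-l}x_l=R_{m-1}x_0+e_m,\qquad|e_m|\le\beta^m(\eta N_m+C_0)+n^{-1/2+\epsilon},\tag{4.3}$$

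*where $C_0$ is a constant that vanishes in case* (b).

**Proof.** We abbreviate $g_{\theta^{(m)}},S_{\theta^{(m)}},s_{\theta^{(m)}}$ to $g_m,S_m,s_m$. Take a large integer $T$, then a small $\eta'$, and then a small ball $V$, with closure in $U$, for which Lemma 5 holds with $\eta'$ for all $j\le T$.

By (3.2), the initial density is at most $e^{o(n)}$ in case (b) too, and this bound is preserved in time. Hence all the $\theta^{(m)}$, $m\le m_1$, lie in $V$ outside an event of probability $e^{-cn}$.

*Concentration.* Put $\nu_m=\nu_0S_1\cdots S_m$, where $\nu_0$ is the point mass at $z^{(0)}$ in case (a) and $\nu_0=g_0$ in case (b). We claim that, with probability $1-O(1/n)$,

$$|s_m(z^{(m-1)})-\nu_{m-1}s_m|\le\tfrac12n^{1/2+\epsilon}\qquad(m\le m_1).\tag{4.4}$$

Consider a reference process in which the $\theta^{(m)}$ are independent and uniform on $U$, and the sweeps are unchanged. By (3.2), the true law of the trajectory has density at most $(Cn^D)^{m_1}=e^{O(\log^2n)}$ with respect to it.

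In the reference process, condition on the parameters, and in case (a) on $z^{(0)}$. Then $z^{(m)}$ has law $\nu_m$. Generate each update from its own uniform variable, in such a way that with probability $\delta^2$ it ignores the neighbours. An exact draw from $g_\theta$ can be generated from left to right in the same way.

Outside an event of probability $e^{-c\log^4n}$, every $\lceil\log^4n\rceil$ consecutive updates contain one that ignores its neighbours. Each $z_i^{(m)}$ then coincides with a function of the uniform variables within distance $O(\log^5n)$ of $i$. Split the score into $O(\log^5n)$ sums of independent terms and apply Hoeffding's inequality. The reference probability that (4.4) fails is at most $e^{-c\log^4n}$, which proves the claim.

*The parameter update.* The function $\Psi=\log\pi_U(\theta\mid z)$ has second derivatives of order $n$, and

$$\nabla\Psi=s_\theta(z)-g_\theta s_\theta+\nabla\log\pi_U(\theta).\tag{4.5}$$

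Let $\chi$ be smooth, equal to one on $V$, and compactly supported in $U$. Integration by parts and Hölder's inequality give $\mathbb E[(\chi\,\partial\Psi)^{2k}\mid z]\le C_kn^k$ for every partial derivative $\partial$ and every $k$. So $|\nabla\Psi|\le\frac12n^{1/2+\epsilon}$ at all the points $(\theta^{(m)},z^{(m-1)})$, with probability $1-O(1/n)$. For $V$ small enough, (4.4) and (4.5) give

$$\big|Ix_m-n^{-1}(\nu_{m-1}-g_m)s_m\big|\le\eta'|x_m|+n^{-1/2+\epsilon}.\tag{4.6}$$

*The lag of the allocations.* Let $k_m=\{H(\nu_{m-1}\mid g_m)/n\}^{1/2}$. We have

$$H(\nu\mid g_{\theta'})=H(\nu\mid g_\theta)+(\nu-g_\theta)\log(g_\theta/g_{\theta'})+H(g_\theta\mid g_{\theta'}),$$

and $[\log(g_\theta/g_{\theta'})]\le C\sqrt n\,|\theta-\theta'|$. Hence (2.3) and (2.4) yield $k_{m+1}\le rk_m+C|x_{m+1}-x_m|$. Also $k_1\le C$ in case (a), and $k_1\le C|x_1-x_0|$ in case (b). Thus $k_m\le C\beta^m(N_m+1)$ in case (a), and $k_m\le C\beta^mN_m$ in case (b).

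Since $g_lS_l=g_l$, for $m>T$ we have the identity

$$\nu_{m-1}-g_m=\sum_{j=0}^{T-1}(g_{m-j-1}-g_{m-j})S_{m-j}\cdots S_{m-1}+(\nu_{m-T-1}-g_{m-T})S_{m-T}\cdots S_{m-1}.$$

Apply it to $s_m/n$. As $\nabla(g_\theta F)=\operatorname{Cov}_{g_\theta}(F,s_\theta)$, Lemma 5 shows that the $j$th term is $-(R_j+O(\eta'))(x_{m-j}-x_{m-j-1})$.

In the last term, replacing $S_{m-T}\cdots S_{m-1}s_m$ by $(S_{m-T})^Ts_{m-T}$, the result of $T$ identical sweeps, costs $O(\eta'k_{m-T})$ by Lemma 5 and (2.3). What remains is $O(r^Tk_{m-T})$, by (2.3) and (2.4). Adding the terms with $j\ge T$, we obtain from (4.6)

$$\Big|Ix_m+\sum_{j=0}^{m-1}R_j(x_{m-j}-x_{m-j-1})\Big|\le\{C(r/\beta)^T+C_T\eta'\}\beta^mN_m+C_0\beta^m+n^{-1/2+\epsilon}.$$

For $m\le T$ the same bound holds. In case (a) we enlarge $C_0$, and in case (b) the identity ends at $j=m-1$ with no remainder. The left side equals $|e_m|$, so the choice of $T$ and $\eta'$ gives (4.3). □

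Let $t_n(\alpha)$ be the number of iterations that the restricted sampler needs, from its worst start, to bring $(\theta^{(m)},z^{(m)})$ within $\alpha\in(0,1)$ of $\pi_U$ in total variation.

**Theorem 7.** (i) *For every $\alpha$, $\limsup_nt_n(\alpha)/\log n\le1/\{2\log(1/\rho_*)\}$.*

(ii) *If $\rho_*>r$, there is a cutoff: for every $\alpha$,*

$$t_n(\alpha)\sim\frac{\log n}{2\log(1/\rho_*)}.\tag{4.7}$$

(iii) *The condition $\rho_*>r$ holds if the fraction of missing information, that is, the largest eigenvalue of $J^{-1}R_0$, exceeds a threshold less than one that depends only on $r$ and $D$. For the forward–backward sampler, $\rho_*$ equals this fraction, and (4.7) holds whenever it is nonzero.*

**Proof.** (i) By (3.1), the relative entropy is $o(n)$ after $\lceil\log\log n\rceil$ iterations. The law of $z$ is then within $o(1)$ of a law with density at most $e^{o(n)}$. We may therefore start as in Lemma 6(a).

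Take $\beta\in(\rho_*,1)$. The Taylor coefficients of $A(w)^{-1}$ are absolutely summable against $\beta^{-j}$. Inverting (4.3) gives

$$N_m\le C(\eta N_m+C_0+\beta^{-m}n^{-1/2+\epsilon}),$$

with $C$ independent of $\eta$. For small $\eta$ it follows that $\mathbb E|x_m|^2\le C(\beta^{2m}+n^{-1+2\epsilon})$.

By (3.2), $\mathcal E'_m\le C\log n+Cn\,\mathbb E|x_m|^2$. By (2.7), $\mathcal E_m\le\mathcal E'_m+r^2\mathcal E_{m-1}$. Since $\beta>r$, these bounds give

$$\mathcal E_m\le C(n\beta^{2m}+n^{2\epsilon}).$$

After $\log n/\{2\log(1/\beta)\}$ iterations the entropy is $O(n^{2\epsilon})$. By (3.1), it tends to zero after $O(\epsilon\log n)$ more. Let $\epsilon\to0$ and $\beta\to\rho_*$.

(ii) Choose $w_0$ with $|w_0|=1/\rho_*$ and a nonzero row vector $u$ with $uA(w_0)=0$. Then $uR(w_0)=uI/(w_0-1)\ne0$, so $uR(w_0)v\ne0$ for some real unit vector $v$. Start as in Lemma 6(b), with $x_0=v/\log n$. Take $\beta\in(r,\rho_*)$ such that $\det A$ has no zero on the circle $|w|=1/\beta$, and put

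$$M=\Big\lfloor\frac{(\frac12-2\epsilon)\log n}{\log(1/\beta)}\Big\rfloor,\qquad M'=M+\lceil\log\log n\rceil.$$

Suppose that (4.3) holds and that

$$|x_m|\le n^{-1/2+\epsilon}\qquad(M<m\le M').\tag{4.8}$$

Define $X(w)=\sum_{m=1}^Mx_mw^m$ and

$$E(w)=A(w)X(w)-wR(w)x_0=\sum_mE_mw^m.$$

We have $\beta^{-M'}n^{-1/2+\epsilon}=o(|x_0|)$ and $|x_0|\le N_M$. So (4.3) and (4.8) give $|E_m|\le2\eta\beta^mN_M$ for $m\le M'$. The same bound holds for $m>M'$, because $(r/\beta)^{M'-M}\to0$.

The Laurent coefficients of $A^{-1}$ on the circle $|w|=1/\beta$ are absolutely summable against $\beta^{-j}$. Hence $N_M\le C(|x_0|+\eta N_M)$, and $N_M\le C|x_0|$ for small $\eta$. Evaluating at $w_0$, where $\beta|w_0|<1$, we get

$$|w_0\,uR(w_0)x_0|=|uE(w_0)|\le C\eta|x_0|,$$

with $C$ independent of $\eta$. For small $\eta$ this is false.

Thus (4.8) has probability tending to zero. In stationarity its probability tends to one. The distance to equilibrium at time $M$ therefore tends to one for this start, and by convexity for the worst start. Let $\epsilon\to0$ and $\beta\to\rho_*$.

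(iii) Change coordinates so that $J=\mathrm{Id}$. Then $\|R_j\|\le r^j$, so the possible functions $A$ form a normal family on $|w|<1/r$. Along a sequence for which the fraction of missing information tends to one, every limit has $\det A(0)=1$ and $\det A(1)=0$. Hurwitz's theorem then provides zeros tending to $1$, so $\rho_*\to1$. This proves the existence of the threshold. For the forward–backward sampler, $r=0$ and $A(w)=J-wR_0$. □

For the forward–backward sampler, $\rho_*$ is therefore the limiting rate of the EM algorithm (Dempster, Laird and Rubin, 1977).

## 5. Bayesian estimation

A Bayes estimator is approximated by an average of $h(\theta^{(m)})$. The precision of this average is given by the variance $\sigma_h^2$ in the central limit theorem of Robert, Celeux and Diebolt (1993). We now compute this variance for the stationary restricted sampler. By Theorem 3, that sampler describes runs on the hill of any length up to $e^{cn}$.

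**Theorem 8.** (i) *For each $m$, $n\operatorname{Cov}(\theta^{(m)},\theta^{(0)})\to G_m$, where $G_0=I^{-1}$ and*

$$IG_m+\sum_{j=0}^{m-1}R_j(G_{m-j}-G_{m-j-1})=0\qquad(m\ge1).\tag{5.1}$$

(ii) *If $h$ is continuously differentiable on $\Theta$, then $n\sigma_h^2\to\nabla h(\theta^\circ)^T\Sigma\,\nabla h(\theta^\circ)$, where*

$$\Sigma=I^{-1}(J+\Gamma)I^{-1},\qquad\Gamma=R_0+\sum_{j\ge1}(R_j+R_j^T).\tag{5.2}$$

(iii) *For the forward–backward sampler the corresponding matrix is $\Sigma_{FB}=I^{-1}(J+R_0)I^{-1}$. As quadratic forms,*

$$\tfrac12\Sigma_{FB}\le\Sigma\le(1-r)^{-1}\Sigma_{FB}.$$

**Proof.** (i) Write $\approx$ for equality up to $o(\sqrt n)$ in $L^2$. Laplace's method gives

$$n\,\mathbb E\,x_0x_0^T\to I^{-1},\qquad\mathbb E\,x_0=o(n^{-1/2}),\qquad\nabla\log\pi_U(\theta^{(m)})\approx-nIx_m.$$

Let $f_j(\theta,z)=S_\theta^js_\theta(z)-g_\theta s_\theta$. The complement of any neighbourhood of $\theta^\circ$ has exponentially small mass. Hence Lemma 5 and (2.3) show that, under $\pi_U$,

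$$f_j(\theta,z)\approx F_j^\circ(z)-g_\theta F_j^\circ\approx F_j^\circ(z)-g_{\hat\theta}F_j^\circ-nR_j(\theta-\hat\theta).$$

Both $(\theta^{(l)},z^{(l-1)})$ and $(\theta^{(l-1)},z^{(l-1)})$ have law $\pi_U$. Therefore

$$f_j(\theta^{(l)},z^{(l-1)})\approx f_j(\theta^{(l-1)},z^{(l-1)})-nR_j(x_l-x_{l-1}).$$

For $l\ge2$, the first term on the right has conditional mean $f_{j+1}(\theta^{(l-1)},z^{(l-2)})$, given everything drawn before $z^{(l-1)}$. For $l=1$, it has mean zero given $\theta^{(0)}$. Multiplying by $x_0^T$ and iterating, we get

$$\mathbb E\,f_0(\theta^{(m)},z^{(m-1)})x_0^T=-\sum_{j=0}^{m-1}nR_j\,\mathbb E(x_{m-j}-x_{m-j-1})x_0^T+o(1).$$

With $\chi$ and $\Psi$ as in Lemma 6, the vector $\chi\nabla\Psi+\nabla\chi$ has mean zero given $z$. By (4.5), its value at $(\theta^{(m)},z^{(m-1)})$ is $\approx f_0(\theta^{(m)},z^{(m-1)})-nIx_m$. The left side above is thus $nI\,\mathbb E\,x_mx_0^T+o(1)$. Since $J$ is invertible, induction on $m$ proves convergence and (5.1).

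(ii) By (3.1), the chain $z^{(m)}$ has norm at most $\rho$ on centred functions. Correlations between functions of $\theta^{(0)}$ and $\theta^{(m)}$ are therefore at most $\rho^{m-1}$. We may thus linearize $h$ and pass to the limit in the sum of autocovariances. Summing (5.1) over $m$ gives $\sum_{m\ge1}G_m=I^{-1}R(1)I^{-1}$, and (5.2) follows.

(iii) For the forward–backward sampler $R_j=0$ when $j\ge1$. In general $0\le\Gamma\le\frac{1+r}{1-r}R_0$ and $R_0\le J$, which gives both inequalities. □

The factor $(1-r)^{-1}$ depends only on $\delta$, and not on $n$, the number of states or the emission densities. The following example shows that the comparison can go either way.

**Corollary 9.** *Let the data come from a two-state chain with $p_{1,1}=p_{2,2}=(1+\lambda)/2$, $|\lambda|<1$, and components $\mathcal N(\pm\gamma,1)$. Fit two states, with both means and $P$ unknown. On a hill around the true parameter, and for $h=p_{1,1}-p_{2,2}$,*

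$$\lim_{\gamma\downarrow0}\ \lim_{n\to\infty}\frac{\sigma_h^2}{\sigma_{h,FB}^2}=1+\frac{\lambda}{(1-\lambda)^2}.$$

**Proof.** We first check that $I$ is nonsingular for $\gamma>0$. If $u^TIu=0$, then $u\cdot\nabla\ell_n$ has variance $o(n)$ over the data. Apply the Cramér–Rao inequality to sums of bounded functions of $(y_i,y_{i+1})$, whose variance is $O(n)$. It shows that the stationary law of a pair has zero derivative along $u$. The two normal densities and their derivatives are linearly independent, so $u=0$.

Code the states as $\omega_i=\pm1$. The function $L$ is invariant under exchanging the labels and negating the means. Hence $I$ is block diagonal, with one block for the even directions and one for the odd directions.

The odd directions are spanned by a vector $v$, which raises $p_{1,1}$ and lowers $p_{2,2}$ equally, and a vector $e$, which shifts both means. Scale $v$ so that its score is $\sum_i\omega_i+O(1)$. The score of $e$ is $\sum_i(y_i-\gamma\omega_i)$. In the basis $(v,e)$,

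$$J=\begin{pmatrix}c_0&0\\0&1\end{pmatrix},\qquad R_j=c_j(\gamma)\begin{pmatrix}1&-\gamma\\-\gamma&\gamma^2\end{pmatrix},$$

where $c_0=(1+\lambda)/(1-\lambda)$ is the asymptotic variance of $n^{-1/2}\sum_i\omega_i$ under $P$. The derivative of $h$ vanishes on $e$ and on the even directions. Since $I=J-R_0$, the direction of $I^{-1}\nabla h$ tends to that of $v$ as $\gamma\to0$.

The approximation by finite windows in Lemma 5 is uniform in small $\gamma$. So $c_j(\gamma)\to c_j(0)$, with a uniform geometric bound. At $\gamma=0$ the law $g_\theta$ is that of the hidden chain itself. Thus $c_0(0)=c_0$, and

$$\mathbb E[\omega_i\mid\omega_k,\ k\ne i]=b(\omega_{i-1}+\omega_{i+1}),\qquad b=\lambda/(1+\lambda^2).$$

Summing this relation along a sweep gives $S_\theta\sum_i\omega_i=\frac b{1-b}\sum_i\omega_i+O(1)$. Therefore $c_j(0)=c_0\{b/(1-b)\}^j$, and $v^T\Gamma v\to c_0/(1-2b)$. By Theorem 8, the ratio of variances tends to

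$$\frac12\Big(1+\frac1{1-2b}\Big)=1+\frac\lambda{(1-\lambda)^2}.\qquad\square$$

For $\lambda=0.9$ the limit is $91$, which agrees with the reputation of single-site updating on persistent chains. For every $\lambda<0$ it is less than one, and it approaches $3/4$ as $\lambda\to-1$. In that case a sweep makes successive scores negatively correlated, whereas exact draws at a fixed parameter make them independent.

## 6. Conclusion

On a hill of the likelihood, dispensing with the forward–backward recursions changes constants but not the order of the computing time in $n$. The single-site sampler converges in $O(n\log n)$ elementary updates, and its Monte Carlo variance is given by (5.2). That formula involves only the information matrices and the autocovariances of the score under sweeps at a fixed parameter.

Some questions remain. We have not determined the exact convergence time when $\rho_*=r$, where the allocations may be slower than the parameter, and the value of $r$ given by Lemma 1 is conservative. Overfitted models and vanishing transition probabilities fall outside the definition of a hill. Theorem 2 needs no identifiability, however. For an overfitted model satisfying (2.2), it gives a convergence bound as soon as (2.6) is established for the posterior of $\theta$.
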